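\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Short Proof of Truthfulness for the\\ Information Diffusion Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the sale of one item in a social network, where buyers with non-negative valuations and quasilinear utilities choose what to bid and which neighbors to inform. Li, Hao, Zhao and Zhou showed that their information diffusion mechanism (IDM) is individually rational and incentive compatible in this setting. We give a simpler, self-contained proof. IDM can be read as a chain of resales, and we observe that a buyer's resale price is a minimum: it is the least value that the top bid can take after deleting at most one buyer who is not needed to reach her. The set over which this minimum is taken does not depend on her action. As a result, one inequality rules out false bids and withheld invitations together, with no classification of the buyers. The proof covers every finite network and every rule for choosing among tied highest bidders.
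\end{abstract}

\section{Introduction}
An auction in a social network reaches distant buyers only if nearer buyers pass on the news, and the nearer buyers have reason to keep their rivals uninformed. Li, Hao, Zhao and Zhou \cite{li2017} formalized this problem for a single item. They showed that the Vickrey--Clarke--Groves (VCG) mechanism \cite{vickrey,clarke,groves} makes diffusion worthwhile but can run a deficit, and they introduced the information diffusion mechanism (IDM), which never does. Their main theorem states that IDM is individually rational and incentive compatible.

The difficulty in proving this theorem is that a buyer's reward is defined through her successor in a chain of buyers leading to the highest bidder. When she deviates, the highest bidder, the chain and her successor may all change. The original proof uses three lemmas, sorts the buyers into four classes, and examines four cases for bids and three for diffusion. It leaves the comparison between the old and the new successor to the reader. The shortest later argument we know is due to Li, Hao, Zhao and Yokoo \cite{li2019}. It is a single paragraph covering four possible positions of a buyer, and it applies to a class of mechanisms defined by three axioms on edge cuts. For IDM, however, one of these axioms (diffusion monotonicity) is the very comparison just mentioned, and it is not verified there. A third route is the characterization of incentive compatible diffusion auctions by Li, Hao and Zhao \cite{li2020}, developed further by Guo et al.\ \cite{guo2025}. To apply it, one must still show that the allocation of IDM is monotone and that its payments are given by its critical bids.

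Our aim is a complete proof in which the two successors never have to be located relative to each other. It has two ingredients:
\begin{itemize}
\item We express the resale price of a buyer as a minimum over a set that she cannot influence (Lemma~\ref{lem:min}). We have not seen this formula in earlier work.
\item We start from the deviation instead of from the buyer's position under truthful play. Whatever she obtains for the item by deviating is a lower bound on every term of that minimum under truthful play. This handles her bid and her invitations at once, and it needs no buyer classes, cut axioms or critical bids.
\end{itemize}
The other ideas we use are known. The common form of the utilities of the winner and her predecessors appears in \cite{li2017,li2019}. Our description of IDM by buying and resale prices, with the top bid as the last resale price, follows \cite{li2019} and Chen et al.\ \cite{chen2022}. The latter also note that diffusion critical nodes are the dominators of graph theory \cite{lt}. The revenue calculation, included for completeness, is essentially that of \cite{li2017}.

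Section~2 sets up the model, and Section~3 recalls the VCG benchmark. Section~4 defines IDM and proves its properties. Section~5 concludes.

\section{The Model}
We work in the model of \cite{li2017}. A finite network consists of a seller $s$, who has one item and reserve price zero, and a set $N_{-s}$ of buyers. Agent $i$ has a set $r_i$ of neighbors; the neighbor relation need not be symmetric. Buyer $i$ values the item at $v_i\ge 0$. Her \emph{action} is either $\mathit{null}$, meaning that she takes no part, or a pair $(b_i,e_i)$ consisting of a bid $b_i\ge 0$ and the set $e_i\subseteq r_i$ of neighbors she informs. Her \emph{truthful action} is $(v_i,r_i)$.

\begin{defn}
Given an action profile, a \emph{path} to a buyer $x_k$ is a sequence $s,x_1,\dots,x_k$ in which $x_1,\dots,x_k$ are distinct buyers with non-null actions, $x_1\in r_s$, and $x_{t+1}\in e_{x_t}$ for $1\le t<k$. A buyer is a \emph{participant} if there is a path to her. The profile is \emph{feasible} if all other buyers play $\mathit{null}$.
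\end{defn}

A mechanism maps each feasible profile to an allocation $\pi_i\in\{0,1\}$ and a payment $p_i\in\mathbb{R}$ for each buyer $i$. At most one buyer gets the item, and she must be a participant. The utility of $i$ is $\pi_iv_i-p_i$, and the seller's revenue is $\sum_i p_i$. When a buyer \emph{deviates} to another action, the others keep their actions, except that those who can no longer be reached are reset to $\mathit{null}$. This reset neither creates nor destroys a path.

\begin{defn}
A mechanism is \emph{individually rational} (IR) if, in every feasible profile, each buyer who bids her valuation has non-negative utility, whichever neighbors she informs. It is \emph{incentive compatible} (IC) if, in every feasible profile, no buyer who plays her truthful action can gain by deviating. It is \emph{weakly budget balanced} if its revenue is never negative.
\end{defn}

Both mechanisms below are built from the following two notions.

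\begin{defn}
For a participant $i$, let $C_i$ be the set of buyers who lie on every path to $i$. It consists of $i$ and her \emph{diffusion critical nodes}. For any buyer $j$, let $W_j$ be the highest bid among the buyers reached by a path that avoids $j$, or $0$ if there are none.
\end{defn}

In the notation of \cite{li2017}, $W_j$ is $v^*_{-d_j}$. We also allow $j$ to be a dummy symbol $\bot$ that lies on no path, so that $W_\bot$ is the highest bid of all. Throughout, ``$j\notin C_i$'' means $j\in(N_{-s}\cup\{\bot\})\setminus C_i$. For every participant $i$,
\begin{align}
W_j&\ge b_i &&\text{if } j\notin C_i, \label{eq:out}\\
W_j&\le W_i &&\text{if } j\in C_i. \label{eq:in}
\end{align}
Indeed, in the first case some path to $i$ avoids $j$, and in the second case every path that avoids $j$ also avoids $i$.

\section{VCG in Social Networks}
We need VCG only as a revenue benchmark. Its network version \cite{li2017} gives the item to a highest bidder and charges each participant $i$
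\[
p_i^{vcg}=W_i-(W_\bot-\pi_ib_i).
\]
Since $\sum_i\pi_ib_i=W_\bot$, summing over the participants gives
\begin{equation}\label{eq:vcg}
Rev^{VCG}=W_\bot-\sum\nolimits_i\,(W_\bot-W_i),
\end{equation}
and every term of the sum is non-negative.

\section{Information Diffusion Mechanism}
The definition of IDM relies on the standard ordering of critical nodes.

\begin{defn}
The \emph{diffusion critical sequence} of a participant $m$ is the set $C_m$, listed in the order in which a path $P$ to $m$ visits it.
\end{defn}

For each $i\in C_m$, \emph{the set $C_i$ is the initial segment of this sequence that ends at $i$}; in particular, the order does not depend on $P$. To see this, note that every path to $m$, including $P$, begins with a path to $i$. Hence $C_i$ is contained in that segment. Conversely, if some $j\in C_m$ before $i$ were not in $C_i$, then a path to $i$ avoiding $j$, followed by the rest of $P$, would yield a path to $m$ avoiding $j$ once cycles are removed. This is impossible.

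\begin{defn}[IDM \cite{li2017}]
If there are no participants, nothing is sold or paid. Otherwise, choose any participant $m$ with the highest bid. For $i\in C_m\setminus\{m\}$, let $i^+$ be the successor of $i$ in $C_m$, and put $m^+=\bot$. The winner $w$ is the first buyer $i$ in $C_m$ who passes the test
\begin{equation}\label{eq:test}
b_i=W_{i^+}.
\end{equation}
There is such a buyer, because $m$ passes. The payments are
\[
p_i=\begin{cases}
W_i-W_{i^+} & \text{if } i\in C_w\setminus\{w\},\\
W_i & \text{if } i=w,\\
0 & \text{otherwise.}
\end{cases}
\]
\end{defn}

In words, each buyer $i\in C_w$ buys the item for $W_i$, and then either keeps it or resells it for $W_{i^+}$.

As an example, take six buyers named by their valuations $1,2,3,4,5,9$, with the links
\[
\{s,1\},\ \{s,2\},\ \{1,3\},\ \{1,4\},\ \{1,5\},\ \{3,9\},\ \{5,9\}.
\]
Under truthful play $C_m=(1,9)$, and buyer $1$ buys for $W_1=2$ and resells for $W_9=5$. If she does not inform buyer $5$, the sequence becomes $(1,3,9)$ and she resells for $W_3=4$. If she informs only buyer $4$, it becomes $(1,4)$ and she resells for $W_4=2$. Thus three actions give her three different successors. Our first lemma describes the resale price without reference to the successor.

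\begin{lemma}\label{lem:min}
In every feasible profile, each $i\in C_m$ satisfies $W_{i^+}=\min_{j\notin C_i}W_j$.
\end{lemma}
\begin{proof}
We have $i^+\notin C_i$. Take any $j\notin C_i$. If $j\notin C_m$, then $W_j\ge b_m\ge W_{i^+}$ by \eqref{eq:out}. If $j\in C_m$, then $j$ comes after $i$, so $i^+\in C_j$ and $W_j\ge W_{i^+}$ by \eqref{eq:in}.
\end{proof}

The second lemma says that a buyer has no influence on what precedes her.

\begin{lemma}\label{lem:fixed}
If a participant $i$ deviates to another non-null action, then the sequence $C_i$ and the numbers $W_j$ for $j\in C_i$ do not change.
\end{lemma}
\begin{proof}
The deviation affects only her own bid and the paths that continue beyond her. So the paths to $i$, which determine the sequence $C_i$, stay the same. A path that avoids some $j\in C_i$ does not contain $i$, so neither that path nor the bid at its end is affected.
\end{proof}

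We can now prove the main theorem of \cite{li2017}.

\begin{theorem}\label{thm:main}
In the model of Section~2, IDM is individually rational and incentive compatible, however ties in the choice of $m$ are broken.
\end{theorem}
\begin{proof}
A buyer outside $C_w$ has utility $0$. A buyer $i\in C_w$ who bids her valuation has utility
\begin{equation}\label{eq:util}
W_{i^+}-W_i,
\end{equation}
because she either resells for $W_{i^+}$ or wins with $v_i=W_{i^+}$. This is non-negative, by \eqref{eq:in} if $i\ne m$ and because $W_\bot$ is the highest bid if $i=m$. Hence IDM is IR.

For IC, fix a feasible profile in which $i$ plays her truthful action. Unprimed symbols refer to this profile, and primed symbols to the profile after a deviation by $i$. By IR, we may assume that the deviation gives her positive utility, so that $i\in C'_{w'}$. By Lemma~\ref{lem:fixed}, $C_i'=C_i$ and $W_i'=W_i$. Her utility after deviating is therefore $q-W_i>0$, where $q$ is $v_i$ if she wins and her resale price otherwise. We claim that
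\begin{equation}\label{eq:key}
W_j\ge q\qquad\text{for all } j\notin C_i.
\end{equation}
If she wins, this is \eqref{eq:out}. If she resells, she fails the test \eqref{eq:test}, so \eqref{eq:out} and Lemma~\ref{lem:min}, applied to the primed profile, give $b_i'<q\le W_j'$. Thus $W_j'$ is the bid of a buyer other than $i$, reached by a path avoiding $j$. That bid and that path are also present when $i$ informs all her neighbors. So $W_j\ge W_j'\ge q$, proving \eqref{eq:key}.

Taking $j=\bot$ in \eqref{eq:key} gives $b_m\ge q>W_i$, so $i\in C_m$ by \eqref{eq:out}. Hence both $C_m$ and $C'_{m'}$ begin with $C_i$. The buyers before $i$ all fail the test \eqref{eq:test} in the primed profile, so by Lemma~\ref{lem:fixed} they fail it in the unprimed one. Therefore $i\in C_w$. By \eqref{eq:util}, and \eqref{eq:key} with $j=i^+$, her truthful utility is $W_{i^+}-W_i\ge q-W_i$. Hence IDM is IC.
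\end{proof}

The highest bidders $m$ and $m'$ were arbitrary and unrelated. So if ties are broken at random, as in \cite{li2017}, the inequalities hold for every outcome of the random choices, and also in expectation.

It remains to record the seller's guarantee.

\begin{theorem}\label{thm:rev}
In the model of Section~2, IDM is weakly budget balanced, and in every feasible profile it earns at least the revenue of VCG.
\end{theorem}
\begin{proof}
With no participants, both revenues are $0$. Otherwise, let $c$ be the first buyer of $C_m$. The payments along $C_w$ telescope to $W_c\ge0$. Keeping only the term $i=c$ of the sum in \eqref{eq:vcg} gives $Rev^{VCG}\le W_c$.
\end{proof}

The comparison in \cite{li2017} with a second-price auction among the seller's participating neighbors also follows from \eqref{eq:out}. Each such neighbor $x$ has $C_x=\{x\}$. Thus $W_c\ge b_x$ whenever $x\ne c$, so the revenue of IDM is at least the second highest of their bids. Moreover $w^+\ne x$, since $w^+$ either is $\bot$ or has $w$ as a critical node. So the winning bid $b_w=W_{w^+}$ is at least the highest of their bids.

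\section{Conclusions and Future Work}
We have reproved the individual rationality, incentive compatibility and revenue guarantees of IDM directly from its definition. The incentive argument rests on two facts: a buyer cannot change her buying price, and her resale price is a minimum over a fixed set of deletions.

Our proof concerns one item and deviations by one buyer. With several items, the effect of withholding invitations is more delicate, as the counterexample of Takanashi et al.\ \cite{takanashi} to a multi-item extension of IDM shows. It would be interesting to know whether defining prices as minima over fixed sets leads to mechanisms with equally short proofs in that setting.

\end{document}
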